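# ON MINIMAX ESTIMATION OF DISCONTINUOUS COPULA DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the optimal $L_1$ rate for estimating a parametric bivariate copula density that jumps along monotone curves, when the marginals are unknown. The rate is given, up to constant factors, by an explicit variational problem. It lies between $n^{-1/2}$ and $n^{-5/6}$, it equals $n^{-5/6}$ for the diagonal band copula, and it can depend on arithmetic properties of the curves. The proof rests on a risk inequality for a two-step minimum distance estimate and a total variation inequality for the ranks.

## 1. Introduction

A random vector $(X,Y)$ with continuous marginal distribution functions $F$ and $G$ has joint distribution function $C(F(x),G(y))$ for exactly one *copula* $C$ [cf. Sklar (1959)]. A parametric copula model assumes that $C$ has a density in a given family $\{c_\alpha:\alpha\in\Xi\}$ and leaves $F$ and $G$ unspecified. Inference is then naturally based on the ranks of the $n$ observations.

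For smooth families the rate of estimation is $n^{-1/2}$. It is attained by the pseudo-likelihood method of Genest, Ghoudi, and Rivest (1995), and efficiency is studied by Chen, Fan, and Tsyrennikov (2006) and Hoff, Niu, and Wellner (2014). Minimum distance methods need less regularity. Biau and Wegkamp (2005) take the $L_1$ error of the density as their criterion. They ask only that the density be bounded and that certain sets, and tubes around their boundaries, be simple. In a correctly specified model whose tubes have area proportional to their width, their bound is of order $\sqrt{\log n/n}$. The estimates of Tsukahara (2005) and Alquier et al. (2023) use weaker distances and converge at rate $n^{-1/2}$.

These methods allow densities with jumps, but they leave open how well such densities can be estimated. A standard example is the *diagonal band copula* of Cooke and Waij (1986), with density

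$$c_\alpha(u,v)=\frac1{2\alpha}\Big(\mathbf 1_{\{|u-v|\le\alpha\}}+\mathbf 1_{\{u+v\le\alpha\}}+\mathbf 1_{\{u+v\ge2-\alpha\}}\Big),\qquad 0<\alpha<1. \tag{1}$$

With known marginals, $\max_i|F(X_i)-G(Y_i)|$ estimates $\alpha$ at rate $1/n$, as is usual for the location of a jump [Chernoff and Rubin (1956), Ibragimov and Has'minskii (1981)]. The normalized ranks, however, locate each observation only to within $n^{-1/2}$. To our knowledge, the gap between these two rates has not been narrowed from either side.

The aim of this paper is to close it. For (1), the minimax $L_1$ risk with unknown marginals is of exact order $n^{-5/6}$. For a general family with jumps, the rate is determined by a quadratic form, defined in (4) below, which takes the place of the Fisher information. This form measures how well a change of marginals can imitate the motion of the jump curves. A single rank-based estimate attains the resulting rate at every parameter value, and no estimate, rank-based or not, improves on it in the local minimax sense.

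The exponent $5/6$ can be explained informally. Over an interval of length $\ell$, passing to ranks distorts an axis by a translation, up to an error $\sqrt{\ell/n}$. The observations over this interval locate a jump to within $1/(n\ell)$. At $\ell=n^{-1/3}$ we thus have $n^{1/3}$ measurements of the distorted curves, each with error $n^{-2/3}$. An average in which the distortion cancels should have error $n^{-5/6}$. To achieve this, a bias of order $n^{-2/3}$ must be removed. To show that it is optimal, one must prove that the ranks hide the position of a point near a curve, even when that curve bounds the support.

Averaging local estimates of an edge is a familiar device [Korostelev and Tsybakov (1993), Reiß and Selk (2017)]. The exponent $5/6$ also occurs in estimating the area of a planar convex support [Gayraud (1997), Baldin and Reiß (2016)]. There it reflects an unknown boundary, whereas our curves are parametric and may be straight lines.

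Section 2 sets up the model and defines the estimate. Section 3 bounds its risk, and Section 4 bounds the information in the ranks. The main result and two examples are given in Section 5.

## 2. A two-step minimum distance estimate

We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with continuous marginals $F,G$ and copula $C_\alpha$ with density $c_\alpha$. The parameter set $\Xi\subset\mathbb R^d$ is compact and convex. The jump curves are graphs $v=\gamma_j(\alpha,u)$, $1\le j\le m$. A prime denotes the derivative in $u$, and a dot the gradient in $\alpha$. We assume that, for some $\kappa\in(0,1]$ and all $\alpha,\beta\in\Xi$:

- (C.1) Each $\gamma_j$ is twice continuously differentiable on a neighborhood of $\Xi\times[0,1]$. On $\Xi\times[0,1]$ we have $|\gamma_j'|\ge\kappa$ and, for $i\ne j$, $|\gamma_i-\gamma_j|+|\gamma_i'-\gamma_j'|\ge\kappa$. The interval $D_j(\alpha)=\{u\in[0,1]:0\le\gamma_j(\alpha,u)\le1\}$ has length at least $\kappa$.
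- (C.2) For each $s\in\{-,+\}^m$ there is a Lipschitz function $f_s$ on $\Xi\times[0,1]^2$, either identically zero or bounded below by $\kappa$, such that $c_\alpha(u,v)=f_s(\alpha,u,v)$ whenever $s$ is the vector of signs of the numbers $v-\gamma_j(\alpha,u)$.
- (C.3) At every point of $(0,1)^2$ lying on exactly one curve, the limits of $c_\alpha$ from above and below differ by at least $\kappa$.
- (C.4) $\|C_\alpha-C_\beta\|_\infty\ge\kappa|\alpha-\beta|$.

Thus the curves are monotone and meet transversally, the density jumps across each of them and may vanish on one side, and the parameter is identifiable. These conditions imply

$$\kappa|\alpha-\beta|\le\int|c_\alpha-c_\beta|\le K|\alpha-\beta|. \tag{2}$$

Here and below, $K$ is a positive constant that depends only on the family and may change from line to line. We fix a bound $\Gamma\ge1$ for all $|\gamma_j'|$ and $|\dot\gamma_j|$. In the proofs $n$ is taken large, which only affects $K$.

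Let $\mathcal H$ be the Hilbert space of absolutely continuous functions $a$ on $[0,1]$ with $a(0)=a(1)=0$ and finite norm $\|a'\|_2$. We extend them by zero outside $[0,1]$. For $t\in\mathbb R^d$ and $a,b\in\mathcal H$, put

$$r_j(u)=t\cdot\dot\gamma_j(\alpha,u)+\gamma_j'(\alpha,u)\,a(u)-b\big(\gamma_j(\alpha,u)\big),\qquad e^2=|t|^2+\|a'\|_2^2+\|b'\|_2^2 . \tag{3}$$

To first order, $r_j$ is the displacement of the $j$th curve when the parameter moves by $t$ and the axes are deformed by $a$ and $b$. We write $r_j^\alpha$ when the parameter matters. Define

$$\mathcal I_{n,\alpha}(t)=\min_{a,b\in\mathcal H}\Big\{n\,e^2+n^{5/3}\sum_{j=1}^m\int_{D_j(\alpha)}r_j^2\Big\}. \tag{4}$$

This is a quadratic form in $t$, and $n|t|^2\le\mathcal I_{n,\alpha}(t)\le Kn^{5/3}|t|^2$. We shall use the elementary bounds

$$\sup_{[0,1]}r_j^2+\int_0^1(r_j')^2\le Ke^2,\qquad \sup_Jr_j^2\le2\inf_Jr_j^2+2|J|\int_J(r_j')^2, \tag{5}$$

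valid for every interval $J\subset[0,1]$.

Call $u\in[0,1]$ *$\rho$-clear for $\alpha$* if the $m+2$ numbers $0,1,\gamma_1(\alpha,u),\dots,\gamma_m(\alpha,u)$ are at mutual distances at least $\rho$.

**Lemma 2.1.** *For $\rho\le\kappa/4$, the points that are not $\rho$-clear for $\alpha$ can be covered by $K$ intervals of length $K\rho$.*

*Proof.* The difference $g$ of any two of these functions satisfies $|g|+|g'|\ge\kappa$. Cut $[0,1]$ into $K$ intervals on which $g$ and $g'$ oscillate by at most $\kappa/4$. On each of them, either $|g|\ge\kappa/4$ throughout or $|g'|\ge\kappa/4$ throughout. □

We now define the estimate. Put

$$L=\lfloor(n/10)^{1/3}\rfloor,\qquad \ell=1/L,\qquad N=L^3,\qquad x_k=k\ell .$$

Form five disjoint blocks of $2N$ observations. Keep only $N-1$ observations of the second block, and only independent Poisson$(N)$ numbers of observations of the last three. If one of these numbers exceeds $2N$, or if $n<10$, the estimate is defined arbitrarily.

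*The first step.* Let $\mathbb C$ be the empirical copula of the first block, and let $\tilde\alpha$ minimize $\|\mathbb C-C_\beta\|_\infty$ over $\beta\in\Xi$. Let $\mathcal K(\beta)$ be the set of pairs $(j,k)$ such that $4\le k\le L-4$, $x_k\in D_j(\beta)$, and $x_k$ is $10\Gamma\ell$-clear for $\beta$. For $(j,k)\in\mathcal K=\mathcal K(\tilde\alpha)$, put

$$y_{jk}=\gamma_j(\tilde\alpha,x_k),\qquad \gamma'_{jk}=\gamma_j'(\tilde\alpha,x_k).$$

*Locating the jumps.* Fix $(j,k)\in\mathcal K$, and let $c^+$ and $c^-$ be the limits of $c_{\tilde\alpha}$ at $(x_k,y_{jk})$ from above and below. The $k$th *anchor* is the $kL^2$-th smallest $X$-value of the second block. Let $B(y)$ be the number of $Y$-values of the fourth block that do not exceed $y$.

For an observation $(X,Y)$ of the fifth block to the right of the anchor, let $A$ be the number of $X$-values of the third block between the anchor and $X$. *Retain* the observation if $A<L^2$, and give it the height $T=B(Y)-\gamma'_{jk}A$. Let $\widehat\tau_{jk}$ be the smallest minimizer of

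$$S(\tau)=\operatorname{sign}(c^+-c^-)\Big[\#\{\text{retained observations with }T\le\tau\}-\tfrac12(c^++c^-)\,\ell\tau\Big]$$

among the integers $\tau$ with $|\tau-Ny_{jk}|\le L^2$.

*Removing the bias.* Keeping $\gamma'_{jk}$ and $c^\pm$ fixed, consider the same construction with uniform marginals, a parameter $\beta$, and a nonrandom anchor $u$. Put $v=\gamma_j(\beta,u)$, and discard the observations of the fifth block outside the box

$$[u,u+2\ell]\times[v-5\Gamma\ell,\,v+5\Gamma\ell]. \tag{6}$$

Write the smallest minimizer of $S$ among the integers with $|\tau-B(v)|\le2L^2$ as $B(v)+\zeta_{jk}(\beta,u)$. Let $\mu_{jk}$ be the mean of $\zeta_{jk}(\tilde\alpha,x_k)$ in this auxiliary experiment. It is a known function of $\tilde\alpha$. Set

$$Z_{jk}=\frac{\widehat\tau_{jk}-\mu_{jk}-y_{jk}B(\infty)}{N}.$$

*The second step.* Let $\widehat\alpha=\tilde\alpha+\widehat t$, where $(\widehat t,\widehat a,\widehat b)$ minimizes

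$$e^2+L\sum_{(j,k)\in\mathcal K}\big(Z_{jk}-r_j^{\tilde\alpha}(x_k)\big)^2 \tag{7}$$

over $t\in\Xi-\tilde\alpha$ and $a,b\in\mathcal H$. The density estimate is $\widehat c_n=c_{\widehat\alpha}$. It depends only on the ranks and the three Poisson numbers. By convexity, averaging $\widehat\alpha$ over these numbers gives a nonrandomized estimate with the same guarantees.

## 3. A risk inequality for the estimate

**Theorem 3.1.** *Under (C.1)–(C.4), for all $n$, all $\alpha\in\Xi$ and all continuous marginals,*

$$\mathbb E\big\{\mathcal I_{n,\alpha}(\widehat\alpha-\alpha)\big\}\le K .$$

*Proof.* We proceed through three lemmas. We may assume that the marginals are uniform. Since the loss is at most $Kn^{5/3}$, events of probability $O(n^{-2})$ can be ignored. In particular, we may treat the last three blocks as independent Poisson processes.

**Lemma 3.2.** *Fix $\tilde\alpha$ and $(j,k)\in\mathcal K$. If $|\beta-\tilde\alpha|+|u-x_k|\le\delta\le\ell$, then, for every $q\ge1$,*

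$$\mathbb E|\zeta_{jk}(\beta,u)|^q\le K_qL^q\qquad\text{and}\qquad|\mathbb E\,\zeta_{jk}(\beta,u)-\mu_{jk}|\le KL^2\delta .$$

*Proof.* By the definition of $\mathcal K$, the box (6) lies in the unit square. For $i\neq j$, it lies on the same side of the $i$th curve of $c_\beta$ as $(x_k,y_{jk})$ does for $c_{\tilde\alpha}$.

Translate $(u,v)$ to the origin, and subtract the integer $B(v)$ from $T$ and $\tau$. Then $\zeta=\zeta_{jk}(\beta,u)$ is a function, the same for all $(\beta,u)$, of three independent objects:

- a Poisson counting process $A(x)$ of rate $N$ on $[0,2\ell]$;
- the process $B_0(y)=B(v+y)-B(v)$ of rate $N$ on $[-5\Gamma\ell,5\Gamma\ell]$;
- a Poisson process $\Pi$ on the translated box with intensity $N\lambda$, where $\lambda(x,y)=c_\beta(u+x,v+y)$.

Only the law of $\Pi$ depends on $(\beta,u)$. Its intensity jumps along the graph of $g(x)=\gamma_j(\beta,u+x)-v$. We have $|g(x)-\gamma'_{jk}x|\le K\ell^2$, and $\lambda=c^\pm+O(\ell)$ above and below the graph. Put

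$$W=\sup_x|A(x)-Nx|+\sup_y|B_0(y)-Ny| .$$

Since $N\ell=L^2$, Doob's inequality gives $\mathbb EW^q\le K_qL^q$.

The height of a point $(x,y)$ differs from $T^*=N(y-g(x))$ by at most $W'=K(W+L)$. The point is retained when $x<\ell_A$, where $\ell_A$ is the position of the $L^2$-th point of $A$, truncated at $2\ell$. Note that $|\ell_A-\ell|\le W/N$.

Let $\mathcal N(\tau)$ be the number of retained points with $T^*\le\tau$, minus the number with $T^*\le0$. Put $\Lambda(\tau)=c^+\ell\tau$ for $\tau\ge0$ and $\Lambda(\tau)=c^-\ell\tau$ for $\tau<0$, and define

$$Q=\mathbf 1_{\{W\le L^{3/2}\}}\sup_{|\tau|\le3L^2}\Big(|\mathcal N(\tau)-\Lambda(\tau)|-\frac\kappa4\ell|\tau|\Big).$$

Condition on $A$ and $B_0$, and suppose that $W\le L^{3/2}$. On $[-3L^2,3L^2]$, $\mathcal N$ is then a two-sided Poisson process whose intensity is within $\kappa\ell/8$ of $\Lambda'$. Let $\Lambda^*$ be its mean function. For $|\vartheta|\le1$, the process $\exp\{\vartheta(\mathcal N-\Lambda^*)-\vartheta^2|\Lambda^*|\}$ is a supermartingale as $\tau$ moves away from $0$ in either direction. Choose a constant $\vartheta\in(0,1]$ so small that $\vartheta|\Lambda^*(\tau)|\le\kappa\ell|\tau|/8$. The maximal inequality, applied with $\pm\vartheta$, gives $\mathbb P\{Q>z\}\le4\exp(-\vartheta z)$.

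Up to an additive constant, the count in $S(\tau)$ lies between $\mathcal N(\tau-W')$ and $\mathcal N(\tau+W')$. Hence, if $W\le L^{3/2}$, there is a number $S_0$ such that

$$\Big|S(\tau)-S_0-\tfrac12|c^+-c^-|\,\ell|\tau|\Big|\le Q+\frac\kappa4\ell|\tau|+K\ell W',\qquad|\tau|\le2L^2 .$$

As $S(\zeta)\le S(0)$, (C.3) yields $|\zeta|\le K(LQ+W')$. If $W>L^{3/2}$, then $|\zeta|\le2L^2\le2W^2/L$. In all cases,

$$|\zeta|\le KL\big(1+Q+W^2/L^2\big), \tag{8}$$

which proves the first claim.

Let $\lambda_0$ and $g_0$ correspond to $(\tilde\alpha,x_k)$. Both $g$ and $g_0$ vanish at $0$, and their derivatives differ by at most $K\delta$, so $|g-g_0|\le K\ell\delta$. Outside the region between their graphs, $|\lambda-\lambda_0|\le K\delta$. Therefore

$$N\int|\lambda-\lambda_0|\le KN\ell^2\delta=KL\delta\le K .$$

Couple the two experiments by using the same $A$ and $B_0$, and by adding independent Poisson processes to a common one of intensity $N\min(\lambda,\lambda_0)$. The total number $\nu$ of added points has mean at most $KL\delta$, and the two values of $\zeta$ agree when $\nu=0$.

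In either experiment, let $Q_0$ be the value of $Q$ computed from the common points only. Then $|Q-Q_0|\le\nu$, so $\mathbb EQ_0\le K$. Moreover, $\nu$ is independent of $(Q_0,W)$. It follows from (8) that $\mathbb E\{|\zeta|\mathbf 1_{\{\nu\ge1\}}\}\le KL\,\mathbb E\nu\le KL^2\delta$ in both experiments. This proves the second claim. □

Write the vector $\big(r_j^{\tilde\alpha}(x_k)\big)_{(j,k)\in\mathcal K}$ as $\mathsf Vt+\mathsf D(a,b)$, where $\mathsf V$ is a matrix and $\mathsf D:\mathcal H^2\to\mathbb R^{\mathcal K}$ is linear. Put $\Sigma=\mathsf D\mathsf D^*+\ell\,\mathrm{Id}$ and $t_0=\alpha-\tilde\alpha$.

**Lemma 3.3.** *We have $\mathbb E|t_0|^2\le K/N$. There are an event $\Omega_n$ of probability $1-O(n^{-2})$ and a random vector $\xi$ such that $|t_0|\le\ell$ and $Z=\mathsf Vt_0+\xi$ on $\Omega_n$, and, in the order of symmetric matrices,*

$$\mathbb E\{\xi\xi^\top\mid\tilde\alpha\}\le K\big(N^{-1}+|t_0|^2\big)\,\Sigma .$$

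*Proof.* Let $u_k$ be the $k$th anchor and $\delta=|t_0|+\max_k|u_k-x_k|$. The uniform distance between a bivariate distribution function and its empirical version from $N$ observations exceeds $z/\sqrt N$ with probability at most $K\exp(-z^2)$ [Kiefer (1961)]. Copulas are Lipschitz, and $\kappa|t_0|\le2\|\mathbb C-C_\alpha\|_\infty$ by (C.4). Hence $\mathbb E\delta^q\le K_qN^{-q/2}$ for every $q$.

When $\delta\le\ell/(4\Gamma)$, put $v_{jk}=\gamma_j(\alpha,u_k)$, and compute $\zeta_{jk}=\zeta_{jk}(\alpha,u_k)$ and the corresponding $W_{jk}$ from the last three blocks. Let $\Omega_n$ be the event that

$$\delta\le\frac{\ell}{4\Gamma},\qquad\sup_{0\le y\le1}|B(y)-Ny|\le\frac{L^2}4,\qquad\max_{\mathcal K}W_{jk}\le L^{3/2},\qquad\max_{\mathcal K}|\zeta_{jk}|\le\frac{L^2}2 .$$

Markov's inequality with a large exponent gives $\mathbb P\{\Omega_n^c\}=O(n^{-2})$.

On $\Omega_n$, every retained observation has abscissa at most $u_k+2\ell$. Those outside the box (6) satisfy $|T-B(v_{jk})|>2L^2$, so they only add a constant to $S$ on the range $|\tau-B(v_{jk})|\le2L^2$. Since $|B(v_{jk})-Ny_{jk}|\le L^2/2$, this range contains the range $|\tau-Ny_{jk}|\le L^2$, which in turn contains $B(v_{jk})+\zeta_{jk}$. Thus $\widehat\tau_{jk}=B(v_{jk})+\zeta_{jk}$.

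Consequently $Z=\mathsf Vt_0+\xi^{(1)}+\xi^{(2)}$ on $\Omega_n$, where

$$\xi^{(1)}_{jk}=\gamma'_{jk}(u_k-x_k)+\frac{B(y_{jk})-y_{jk}B(1)}N,$$

$$\xi^{(2)}_{jk}=\frac{B(v_{jk})-B(y_{jk})-N(v_{jk}-y_{jk})}N+\frac{\zeta_{jk}-\mu_{jk}}N+R_{jk},$$

and $R_{jk}=O(\delta^2)$ is the remainder in the first order Taylor expansion of $v_{jk}-y_{jk}$. Set $\xi^{(2)}=0$ when $\delta>\ell/(4\Gamma)$, and let $\xi=\xi^{(1)}+\xi^{(2)}$.

The reproducing kernel of $\mathcal H$ is $x\wedge x'-xx'$. The variables $u_k-x_k$ are centered, and their covariance is this kernel divided by $N+1$. The process $(B(y)-yB(1))/N$ is centered and independent of them, and its covariance is the same kernel divided by $N$. Given $\tilde\alpha$, the second moment matrix of $\xi^{(1)}$ is therefore at most $\mathsf D\mathsf D^*/N$.

Now condition on the first two blocks. By Lemma 3.2, $\xi^{(2)}_{jk}$ has variance at most $K\ell^4$ and mean at most $K\ell\delta$ in absolute value. For fixed $j$, the variables $\xi^{(2)}_{jk}$ and $\xi^{(2)}_{jk'}$ are independent when $|k-k'|>K$, since their boxes then have disjoint projections on both axes. There are at most $mL$ pairs in $\mathcal K$. For any vector $w$, the conditional second moment of $w\cdot\xi^{(2)}$ is thus at most

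$$K\big(\ell^4+L\ell^2\delta^2\big)|w|^2=K\big(N^{-1}+\delta^2\big)\,\ell|w|^2 .$$

Averaging over the second block completes the proof. □

**Lemma 3.4.** *If $|\alpha-\beta|\le\ell$, then $\mathcal I_{n,\alpha}(t)$ is within a factor $K$ of*

$$N\min_{a,b\in\mathcal H}\Big\{e^2+L\sum_{(j,k)\in\mathcal K(\beta)}r_j^\beta(x_k)^2\Big\}.$$

*In particular, $\mathcal I_{n,\alpha}\le K\,\mathcal I_{n,\beta}$.*

*Proof.* Fix $j$, and let $k$ range over the indices with $(j,k)\in\mathcal K(\beta)$. The corresponding points $x_k$ lie in $D_j(\alpha)$. By Lemma 2.1 with $\rho=12\Gamma\ell$, they include all but $K$ of the grid points of $D_j(\alpha)$. We can therefore cut $D_j(\alpha)$ into intervals with lengths between $\ell$ and $K\ell$, each containing at least one of them. By (5), each of

$$L^2\int_{D_j(\alpha)}(r_j^\alpha)^2\qquad\text{and}\qquad L\sum_kr_j^\alpha(x_k)^2$$

is at most $K$ times the other plus $Ke^2$. Furthermore,

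$$|r_j^\alpha(x_k)-r_j^\beta(x_k)|^2\le K\ell^2e^2+K\ell\int_{|y-\gamma_j(\beta,x_k)|\le\Gamma\ell}b'(y)^2\,\mathrm dy .$$

These intervals of integration have bounded overlap, so $L\sum_k|r_j^\alpha(x_k)-r_j^\beta(x_k)|^2\le Ke^2$. The lemma follows, since $n$ and $n^{5/3}$ are of the orders of $N$ and $NL^2$. □

We return to Theorem 3.1. Minimizing (7) over $a$ and $b$ leaves

$$|t|^2+(Z-\mathsf Vt)^\top\Sigma^{-1}(Z-\mathsf Vt).$$

Put $\mathsf M=\mathrm{Id}+\mathsf V^\top\Sigma^{-1}\mathsf V$. Taking $Z=0$ shows that $t^\top\mathsf Mt$ is the minimum in Lemma 3.4 for $\beta=\tilde\alpha$.

On $\Omega_n$, the minimizer over all of $\mathbb R^d$ is $t_0+\mathsf M^{-1}(\mathsf V^\top\Sigma^{-1}\xi-t_0)$. The vector $\widehat t$ is its projection, in the metric $\mathsf M$, on a convex set containing $t_0$. Hence, on $\Omega_n$,

$$\mathcal I_{n,\alpha}(\widehat\alpha-\alpha)\le KN\Big(|t_0|^2+\xi^\top\Sigma^{-1}\mathsf V\mathsf M^{-1}\mathsf V^\top\Sigma^{-1}\xi\Big).$$

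The trace of $\mathsf M^{-1}\mathsf V^\top\Sigma^{-1}\mathsf V$ is at most $d$. By Lemma 3.3, the right side has expectation at most $K$, and Theorem 3.1 is proved. □

## 4. A total variation inequality for the ranks

Let $\mathcal R_{n,\alpha}$ be the joint law of the ranks of the $X_i$ and of the $Y_i$ under $c_\alpha$. We write $d_{TV}$ for the total variation distance and $d_H$ for the Hellinger distance, that is, the $L_2$ distance between the square roots of the densities.

**Theorem 4.1.** *Under (C.1)–(C.3), for all $n$ and all $\alpha,\beta\in\Xi$,*

$$d_{TV}(\mathcal R_{n,\alpha},\mathcal R_{n,\beta})\le K\Big(\sqrt{\mathcal I_{n,\alpha}(\beta-\alpha)}+n^{-1/12}\Big).$$

*Proof.* In this section, $L=\lceil(2n)^{1/3}\rceil$, $\ell=1/L$ and $N=L^3$. Cut the square into the strips $J_k\times[0,1]$, where $J_k=[(k-1)\ell,k\ell]$. A strip is *regular* if every point of $J_k$ is $\ell$-clear for $\alpha$. By Lemma 2.1, at most $K$ strips are not regular. Define the tubes

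$$E_k(\eta)=\big\{(u,v)\in J_k\times[0,1]:|v-\gamma_j(\alpha,u)|\le\eta\ell^2\text{ for some }j\big\}.$$

Their areas satisfy $N|E_k(\eta)|\le2m\eta$.

The *list* of a finite set of points in a strip is the sequence of their ordinates, arranged by increasing abscissa. It is unchanged by increasing transformations of the abscissa.

In the next two lemmas we fix a regular strip, a number $\eta$ with $\ell^{3/4}\le\eta\le\kappa/4$, and the tube $E=E_k(\eta)$. Let $\Pi$ be a Poisson process on the strip with intensity $Nc_\alpha$. Let $P$ be the law of its list, and $P_z$ the law of the list of $\Pi\cup\{z\}$.

**Lemma 4.2.** *There are decompositions $P_z=P_z^1+P_z^2$ into nonnegative measures such that $N\int_EP_z^1\,\mathrm dz$ has a density with respect to $P$ of $L_2(P)$ norm at most $K\eta$, and $N\int_EP_z^2\,\mathrm dz$ has mass at most $K\eta^2$.*

*Proof.* We shall push the added point into the support by a deformation that preserves the list. The deformation is made narrow enough that no other point crosses a curve.

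In a regular strip the tubes of different curves are disjoint, so we may assume that $E$ is the tube of a single curve. By (C.2) and (C.3), $c_\alpha\ge\kappa$ on one side of this curve, up to vertical distance $\ell$. Suppose that this side is reached by moving to the right; the other case is symmetric. Let $\mathcal Z$ be the part of the strip on that side within vertical distance $3\Gamma\ell^2$ of the curve. The number $\Pi(\mathcal Z)$ of points in $\mathcal Z$ is Poisson with mean at most $K$.

Let $\phi\ge0$ be a function of the list with $\mathbb E\,\phi(\Pi)^2\le1$, and put

$$\Psi(z)^2=\mathbb E\Big\{\frac{\phi(\Pi\cup\{z\})^2}{1+\Pi(\mathcal Z)}\Big\}.$$

Mecke's formula states that $\mathbb E\sum_{z\in\Pi}f(z,\Pi)=N\int\mathbb Ef(z,\Pi\cup\{z\})\,c_\alpha(z)\,\mathrm dz$ for $f\ge0$ [Last and Penrose (2017, Theorem 4.1)]. It gives

$$N\int_{\mathcal Z}\Psi^2\le1/\kappa . \tag{9}$$

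Let $\sigma_0$ be the smallest number of the form $2^{-i}$ with $\kappa\sigma_0\ge2\eta$. For $\sigma=1,\frac12,\dots,\sigma_0$, cut $J_k$ into cells of length $\sigma^2\ell$, and let $I_\sigma(z)$ be the cell containing the abscissa of $z$. For a cell $I$, let $I^*$ be the concentric interval three times as long. Call $I$ *inner* if $I^*\subset J_k$.

For an inner cell, let $O$ be the set of points of $I^*\times[0,1]$ within vertical distance $2\Gamma\sigma\ell^2$ of one of the $m$ curves. Call $I$ *free* if it is inner and $\Pi$ has no point in $O$. Since $N|O|\le K\sigma^3$, an inner cell fails to be free with probability at most $K\sigma^3$.

Let $P_z^1$ be the part of $P_z$ coming from the event that $I_{\sigma_0}(z)$ is free. Only two cells at this scale are not inner. Hence $N\int_EP_z^2\,\mathrm dz$ has mass at most $K\eta\sigma_0^2\le K\eta^2$.

The single cell at scale $1$ is not inner. So if $I_{\sigma_0}(z)$ is free, one of the events

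$$\mathcal G_\sigma(z)=\{I_\sigma(z)\text{ is free and }I_{2\sigma}(z)\text{ is not}\},\qquad\sigma_0\le\sigma\le\tfrac12,$$

occurs. By duality in $L_2(P)$ and summation over $\sigma$, it suffices to prove that

$$N\int_E\mathbb E\big\{\phi(\Pi\cup\{z\})\mathbf 1_{\mathcal G_\sigma(z)}\big\}\,\mathrm dz\le K\eta\,\sigma^{1/4}. \tag{10}$$

Fix $z\in E$ such that $I=I_\sigma(z)$ is inner. Let $\psi$ equal $1$ on $I$, vanish outside $I^*$, and be linear in between. For $\sigma\ell^2\le x\le2\sigma\ell^2$, define

$$\Phi(u,v)=(u+x\psi(u),v).$$

Since $|x\psi'|\le2\ell/\sigma\le\ell^{1/4}$, this is a homeomorphism of the strip that preserves lists. It sends $z$ to $z_x=z+(x,0)$. By the choice of $\sigma_0$, the point $z_x$ lies in $\mathcal Z$, within vertical distance $3\Gamma\sigma\ell^2$ of the curve.

No point outside $O$ is carried across a curve by $\Phi$. By (C.2), $\Phi(\Pi\setminus O)$ is therefore a Poisson process with intensity $Nc_\alpha\varrho$, where $\varrho=0$ on $\Phi(O)$, $\varrho=1$ outside $I^*\times[0,1]$, and $|\varrho-1|\le K\ell/\sigma$ elsewhere. Thus $\varrho\le K$ and

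$$N\int(\varrho-1)^2c_\alpha\le K\sigma^3+KN\,\sigma^2\ell\,(\ell/\sigma)^2\le K .$$

The density $\mathcal L$ of the law of this process with respect to that of $\Pi$ consequently satisfies

$$\mathbb E\mathcal L^q=\exp\Big\{N\int\big(\varrho^q-1-q(\varrho-1)\big)c_\alpha\Big\}\le K_q,\qquad q\ge2 .$$

On $\mathcal G_\sigma(z)$, the sets $\Pi\cup\{z\}$ and $\Phi(\Pi\setminus O)\cup\{z_x\}$ have the same list. Two applications of Hölder's inequality give

$$\begin{aligned}\mathbb E\big\{\phi(\Pi\cup\{z\})\mathbf 1_{\mathcal G_\sigma(z)}\big\}&\le\mathbb P\{\mathcal G_\sigma(z)\}^{1/4}\Big(\mathbb E\big\{\phi(\Pi\cup\{z_x\})^{4/3}\mathcal L\big\}\Big)^{3/4}\\&\le\mathbb P\{\mathcal G_\sigma(z)\}^{1/4}\,\Psi(z_x)\Big(\mathbb E\big\{(1+\Pi(\mathcal Z))^2\mathcal L^3\big\}\Big)^{1/4}\\&\le K\,\mathbb P\{\mathcal G_\sigma(z)\}^{1/4}\,\Psi(z_x).\end{aligned}$$

We average this bound over $x$. Let $E'\subset E$ lie over inner cells, and let $\mathcal Z'$ be the set of all $z_x$ with $z\in E'$. The horizontal sections of $E$ have length at most $2\eta\ell^2/\kappa$. By Fubini's theorem, the Cauchy–Schwarz inequality and (9),

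$$N\int_{E'}\frac1{\sigma\ell^2}\int_{\sigma\ell^2}^{2\sigma\ell^2}\Psi(z_x)\,\mathrm dx\,\mathrm dz\le\frac{K\eta}\sigma\,N\int_{\mathcal Z'}\Psi\le\frac{K\eta}\sigma\sqrt{N|\mathcal Z'|}.$$

There are two cases:

- *Case i*: $I_{2\sigma}(z)$ is inner. Here $\mathbb P\{\mathcal G_\sigma(z)\}\le K\sigma^3$ and $N|\mathcal Z'|\le K\sigma$. These points contribute at most $K\eta\sigma^{1/4}$ to (10).
- *Case ii*: $I_{2\sigma}(z)$ is not inner. Here $\mathcal Z'$ lies over at most two intervals of length $5\sigma^2\ell$, so $N|\mathcal Z'|\le K\sigma^3$. These points contribute at most $K\eta\sigma^{1/2}$.

This proves (10) and the lemma. □

**Lemma 4.3.** *Let $P'$ be the law of the list of a Poisson process on the strip with intensity $N(c_\alpha+\Delta)\ge0$, where $|\Delta|\le K\mathbf 1_E$. Then $d_H(P,P')\le K\eta$.*

For the point processes themselves, the Hellinger distance can be of order $\sqrt\eta$. The improvement to $\eta$ is the effect of the unknown marginal.

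*Proof.* Finite signed measures on finite point configurations form a commutative Banach algebra, with the product induced by superposition. In this algebra, the Poisson law with intensity $\lambda$ is $\exp\int(\delta_{\{z\}}-\delta_\emptyset)\lambda(z)\,\mathrm dz$. Since $N\int|\Delta|\le K\eta$, expanding the exponential and passing to lists gives

$$P'=P+N\int_E\Delta(z)(P_z-P)\,\mathrm dz+R,$$

where $R$ has total variation norm at most $K\eta^2$. By Lemma 4.2, $P'=(1+f)P+R'$, with $\|f\|_{L_2(P)}\le K\eta$ and $\|R'\|\le K\eta^2$. Comparing both laws with the measure $(1+f)_+P$, we obtain

$$d_H(P,P')\le\|f\|_{L_2(P)}+\|R'\|^{1/2}\le K\eta .\qquad\square$$

We can now prove Theorem 4.1. Put $t=\beta-\alpha$ and $\theta^2=\mathcal I_{n,\alpha}(t)$. We may assume that $\theta$ is smaller than any prescribed constant.

Take $a$ and $b$ attaining the minimum in (4), and replace them by their piecewise linear interpolants on the grid $\ell\mathbb Z$. This does not increase $e$, and it changes $a$ and $b$ by at most $\ell e$ in $L_2$. For the new functions,

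$$Ne^2\le K\theta^2,\qquad L^5\sum_j\int_{D_j(\alpha)}r_j^2\le K\theta^2,\qquad\|a'\|_\infty,\|b'\|_\infty\le e/\sqrt\ell\le\tfrac12 . \tag{11}$$

The density

$$h(u,v)=c_\beta\big(u+a(u),v+b(v)\big)\,(1+a'(u))\,(1+b'(v))$$

has copula $C_\beta$. Writing $\gamma=\gamma_j(\alpha,u)$, we have

$$v+b(v)-\gamma_j(\beta,u+a(u))=\big[v+b(v)-\gamma-b(\gamma)\big]-r_j(u)+O(e^2).$$

The bracket has the sign of $v-\gamma$ and absolute value at least $|v-\gamma|/2$. The left side can therefore differ in sign from $v-\gamma$ only if $|v-\gamma|\le2|r_j(u)|+Ke^2$. For $v\in[0,1]$, this forces $u$ to be within $Ke\le\ell$ of $D_j(\alpha)$. Define

$$\eta_k=\ell^{3/4}+2L^2\max_j\,\sup_{J_k}|r_j|,$$

where the maximum is over those $j$ for which $J_k$ is within distance $\ell$ of $D_j(\alpha)$, and is zero if there are none. As $Ke^2\le\ell^{11/4}$, all changes of sign occur in $E=\bigcup_kE_k(\eta_k)$.

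For each $j$ in the maximum, the $2\ell$-neighborhood of $J_k$ meets $D_j(\alpha)$ in an interval of length at least $\ell$. Applying (5) on these neighborhoods, and then (11), we get

$$\sum_k\eta_k^2\le K\ell^{1/2}+KL^4\Big(L\sum_j\int_{D_j(\alpha)}r_j^2+\ell e^2\Big)\le K(\ell^{1/2}+\theta^2). \tag{12}$$

In particular, $\eta_k\le\kappa/4$ for all $k$.

Let $\bar h$ equal $h$ on $E$ and $c_\alpha$ elsewhere. Outside $E$, (C.2) gives

$$|\sqrt h-\sqrt{c_\alpha}|\le K\big(e+|a'(u)|+|b'(v)|\big).$$

The squared Hellinger distance between the Poisson laws with intensities $Nh$ and $N\bar h$ is thus at most $N\int(\sqrt h-\sqrt{\bar h})^2\le K\theta^2$.

It remains to compare the intensities $N\bar h$ and $Nc_\alpha$. Under each of them, the lists of the $L$ strips are independent. For the regular strips we use Lemma 4.3 and the subadditivity of $d_H^2$ over products. For each of the at most $K$ other strips, the total variation distance is at most $KN|E_k(\eta_k)|\le K\eta_k$. By (12) and the triangle inequality, the joint laws of the lists under $Nh$ and $Nc_\alpha$ are within total variation distance $K(\theta+\ell^{1/4})$.

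The lists determine the order of the points in both coordinates. Under both intensities the number of points is Poisson$(N)$, and it is at least $n$ with probability at least $1/2$. On that event, the ranks of $n$ points drawn at random without replacement have law $\mathcal R_{n,\beta}$ and $\mathcal R_{n,\alpha}$, respectively. Since $\ell^{1/4}\le n^{-1/12}$, the theorem follows. □

## 5. Main result

Define

$$\varepsilon_n(\alpha)=\max\big\{|t|:\mathcal I_{n,\alpha}(t)\le1\big\},$$

so that $K^{-1}n^{-5/6}\le\varepsilon_n(\alpha)\le n^{-1/2}$.

**Theorem 5.1.** *Assume (C.1)–(C.4), and let $\widehat c_n$ be the estimate of Section 2. For all $n$, all $\alpha\in\Xi$ and all continuous $F$ and $G$,*

$$\mathbb E_{\alpha,F,G}\Big\{\int|\widehat c_n-c_\alpha|\Big\}\le K\varepsilon_n(\alpha).$$

*Moreover, for every interior point $\alpha$ of $\Xi$ and all large $n$,*

$$K^{-1}\varepsilon_n(\alpha)\le\inf_{\tilde c_n}\ \sup_{|\beta-\alpha|\le n^{-1/3}}\ \sup_{F,G}\ \mathbb E_{\beta,F,G}\Big\{\int|\tilde c_n-c_\beta|\Big\}\le K\varepsilon_n(\alpha),$$

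*where the infimum is over all estimates based on $(X_1,Y_1),\dots,(X_n,Y_n)$.*

To pass from rank-based estimates to arbitrary ones we use Ramsey's theorem, as is done for comparison-based algorithms by Moran, Snir, and Manber (1985).

**Lemma 5.2.** *Let $\phi:\mathbb R^{2n}\to[0,1]$ be measurable, let $\alpha,\beta\in\Xi$, and let $\epsilon>0$. There are continuous $F$ and $G$ such that*

$$|\mathbb E_{\alpha,F,G}\,\phi-\mathbb E_{\beta,F,G}\,\phi|\le d_{TV}(\mathcal R_{n,\alpha},\mathcal R_{n,\beta})+3\epsilon .$$

*Proof.* For $\mathbf i\in\mathbb N^{2n}$, let $\bar\phi(\mathbf i)$ be the mean of $\phi$ over $\mathbf i+[0,1]^{2n}$, rounded down to a multiple of $\epsilon$. Given a set of $2n$ integers, assign its $n$ smallest elements to the $X$-coordinates and the others to the $Y$-coordinates, in all $(n!)^2$ ways. Color the set by the resulting vector of values of $\bar\phi$.

By Ramsey's theorem, for every $M$ there are integers $i_1<\dots<i_{2M}$ all of whose $2n$-subsets have the same color. Let $F$ be uniform on $\bigcup_{k\le M}[i_k,i_k+1]$, and $G$ uniform on $\bigcup_{k>M}[i_k,i_k+1]$.

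Replace $c_\alpha$ and $c_\beta$ by their averages over the squares of the $M\times M$ grid. This changes the laws of the sample by $o(1)$ in total variation as $M\to\infty$. Given its integer parts, the sample is now uniform on a unit cube. With probability $1-o(1)$ the integer parts are distinct, and $\bar\phi$ is then a function of the ranks alone. Taking $M$ large proves the lemma. □

*Proof of Theorem 5.1.* We have $|t|\le\varepsilon_n(\alpha)\,\mathcal I_{n,\alpha}(t)^{1/2}$. The first claim therefore follows from (2) and Theorem 3.1. By Lemma 3.4, $\varepsilon_n(\beta)\le K\varepsilon_n(\alpha)$ when $|\beta-\alpha|\le n^{-1/3}$, which gives the minimax upper bound.

For the lower bound, choose $t$ with $|t|=\varepsilon_n(\alpha)$ and $\mathcal I_{n,\alpha}(t)=1$, and put $\beta=\alpha+\theta t$. By Theorem 4.1, $d_{TV}(\mathcal R_{n,\alpha},\mathcal R_{n,\beta})\le1/4$ for a small constant $\theta>0$ and all large $n$. Given $\tilde c_n$, consider the test that selects whichever of $c_\alpha$ and $c_\beta$ is closer to it in $L_1$. By Lemma 5.2, there are marginals for which the two error probabilities add up to at least $1/2$. One of the two risks is then at least

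$$\frac18\int|c_\alpha-c_\beta|\ge\frac{\kappa\theta}8\,\varepsilon_n(\alpha).\qquad\square$$

The two extreme rates are governed by the linear system

$$b\big(\gamma_j(\alpha,u)\big)-\gamma_j'(\alpha,u)\,a(u)=t\cdot\dot\gamma_j(\alpha,u),\qquad u\in D_j(\alpha),\ 1\le j\le m . \tag{13}$$

From here on, $\asymp$ means that the ratio of the two sides stays between positive constants as $n\to\infty$.

**Corollary 5.3.** *Fix $\alpha\in\Xi$. Then $\varepsilon_n(\alpha)\asymp n^{-1/2}$ if and only if (13) has a solution $a,b\in\mathcal H$ for some $t\ne0$. Also, $\varepsilon_n(\alpha)\asymp n^{-5/6}$ if and only if there is no $t\ne0$ for which (13) can be solved with arbitrarily small $L_2$ error.*

*Proof.* A solution gives $\mathcal I_{n,\alpha}(t)\le ne^2$. Conversely, suppose that $\mathcal I_{n,\alpha}(t_n)=O(n)$ for unit vectors $t_n$. The minimizers in (4) are then bounded in $\mathcal H$, and their residuals $r_j$ tend to zero in $L_2$. Along a subsequence, $t_n$ converges and the minimizers converge weakly and uniformly. The limit solves (13).

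For the second claim, note that $n^{-5/3}\mathcal I_{n,\alpha}(t)$ decreases to the quadratic form $\inf_{a,b}\sum_j\int_{D_j(\alpha)}r_j^2$. The rate is $n^{-5/6}$ exactly when this form is positive definite. □

For instance, a single curve that avoids the corners of the square gives the rate $n^{-1/2}$. Indeed, write $t\cdot\dot\gamma_1=w_1+w_2$ with continuously differentiable terms, where $w_1$ vanishes at any end of the arc on a vertical side and $w_2$ vanishes at any end on a horizontal side. Then $a=-w_1/\gamma_1'$ and $b=w_2\circ\gamma_1^{-1}$ extend to a solution in $\mathcal H$.

**Remark.** The theorem concerns correctly specified bivariate models, and it identifies the order of the risk but not the constant. It does not cover unbounded densities or curves with horizontal or vertical tangents.

We close with two examples.

**Example 1.** Consider the diagonal band copula (1), with $\Xi$ a nondegenerate compact interval in $(0,1)$. The curves are

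$$\gamma_1=u+\alpha,\qquad\gamma_2=u-\alpha,\qquad\gamma_3=\alpha-u,\qquad\gamma_4=2-\alpha-u,$$

with domains $[0,1-\alpha]$, $[\alpha,1]$, $[0,\alpha]$ and $[1-\alpha,1]$. Conditions (C.1)–(C.3) are immediate. Condition (C.4) holds because $C_\alpha(u,u)=u^2/\alpha$ for $u\le\alpha/2$.

The contributions of $a$ and $b$ cancel in the alternating sum

$$\int_{D_1}r_1-\int_{D_2}r_2+\int_{D_3}r_3-\int_{D_4}r_4=2t .$$

The four domains have total length $2$. By the Cauchy–Schwarz inequality, $\sum_j\int_{D_j}r_j^2\ge2t^2$, with equality for $a=b=0$. Hence

$$\mathcal I_{n,\alpha}(t)=(n+2n^{5/3})\,t^2,$$

and Theorem 5.1 gives

$$\inf_{\tilde c_n}\ \sup_{\alpha\in\Xi}\ \sup_{F,G}\ \mathbb E_{\alpha,F,G}\Big\{\int|\tilde c_n-c_\alpha|\Big\}\asymp n^{-5/6}.$$

**Example 2.** Fix $\omega\in(0,1)$ and the real analytic function $\varphi(u)=\sum_{k\ne0}2^{-|k|}\exp(2\pi\mathrm iku)$. For $\alpha$ in a small interval around $0$, consider the wrapped band

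$$\mathcal S_\alpha=\big\{(u,v)\in[0,1]^2:(v-u)\bmod1\le\omega+\alpha\varphi(u)\big\},$$

which has area $\omega$. Let $p_\alpha(u)$ and $q_\alpha(v)$ be the lengths of its vertical and horizontal sections. Then

$$c_\alpha(u,v)=1+\tfrac13\big(\mathbf 1_{\mathcal S_\alpha}(u,v)-p_\alpha(u)-q_\alpha(v)+\omega\big)$$

is a copula density. It satisfies (C.1)–(C.3) with $\gamma_1=u$, $\gamma_2=u+\omega+\alpha\varphi(u)$ and $\gamma_3=\gamma_2-1$.

To check (C.4), take a smooth bump $\chi\ge0$ of height one and small radius $\rho$, centered at an interior point $(u,u+\omega)$ with $\varphi(u)\ne0$. For $\alpha$ and $\beta$ near $0$, the moving jump contributes a term of exact order $\rho|\alpha-\beta|$ to $\int\chi(c_\alpha-c_\beta)$, and the other terms contribute $O(\rho^2|\alpha-\beta|)$. This integral equals $\int(\partial_u\partial_v\chi)(C_\alpha-C_\beta)$, so (C.4) holds when $\Xi$ is small enough.

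Take $\alpha=0$ and $t=1$, and now regard $a$ and $b$ as periodic. Then $r_1=a-b$, while $r_2$ and $r_3$ combine into $r(u)=\varphi(u)+a(u)-b(u+\omega)$. Thus (13) reduces to $a(u+\omega)-a(u)=\varphi(u)$, the small divisor equation of the theory of circle maps [cf. Arnold (1961)]. With $z_k=\exp(2\pi\mathrm ik\omega)$, we claim that

$$\varepsilon_n(0)^{-2}=\mathcal I_{n,0}(1)\asymp n+\sum_{k\ge1}4^{-k}\min\Big(n^{5/3},\ \frac{nk^2}{|z_k-1|^2}\Big). \tag{14}$$

For the upper bound, take $a=b$. Let its $k$th Fourier coefficient be $2^{-|k|}/(z_k-1)$ when the second term of the minimum is the smaller one, and $0$ otherwise. Choose the constant term so that $a(0)=0$. For the lower bound, the Fourier coefficients satisfy

$$2^{-|k|}\le|\widehat r(k)|+|\widehat r_1(k)|+|z_k-1|\,|\widehat b(k)|,$$

and Parseval's identity gives the claim. Formula (14) has three consequences for the local minimax rate at $\alpha=0$:

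- If $\omega$ is rational, some $z_k$ equals $1$, and the rate is $n^{-5/6}$.
- For Lebesgue almost every $\omega$, $|z_k-1|^{-1}$ grows at most polynomially, and the rate is $n^{-1/2}$.
- For all $\omega$ in a dense $G_\delta$ set, $-\log\varepsilon_n(0)/\log n$ has lower limit $1/2$ and upper limit $5/6$.

To see the last point, note that the right side of (14) is continuous in $\omega$ for each $n$. Fix $\epsilon>0$ and $n_0$. The set of $\omega$ for which it exceeds $n^{5/3-\epsilon}$ for some $n\ge n_0$ is open, and so is the set for which it is below $n^{1+\epsilon}$ for some $n\ge n_0$. Both sets are dense by the first two points, and Baire's theorem applies. For such $\omega$, the optimal rate in this one-parameter family is not a power of $n$.

## References

[1] Alquier, P., Chérief-Abdellatif, B.-E., Derumigny, A., and Fermanian, J.-D. (2023). Estimation of copulas via maximum mean discrepancy, *Journal of the American Statistical Association*, **118**, 1997-2012.

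[2] Arnold, V. I. (1961). Small denominators I. Mappings of the circle onto itself, *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, **25**, 21-86.

[3] Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body, *Stochastic Processes and their Applications*, **126**, 3716-3732.

[4] Biau, G. and Wegkamp, M. (2005). A note on minimum distance estimation of copula densities, *Statistics & Probability Letters*, **73**, 105-114.

[5] Chen, X., Fan, Y., and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models, *Journal of the American Statistical Association*, **101**, 1228-1240.

[6] Chernoff, H. and Rubin, H. (1956). The estimation of the location of a discontinuity in density, *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 19-37.

[7] Cooke, R. M. and Waij, R. (1986). Monte Carlo sampling for generalized knowledge dependence with application to human reliability, *Risk Analysis*, **6**, 335-343.

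[8] Gayraud, G. (1997). Estimation of functionals of density support, *Mathematical Methods of Statistics*, **6**, 26-46.

[9] Genest, C., Ghoudi, K., and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions, *Biometrika*, **82**, 543-552.

[10] Hoff, P. D., Niu, X., and Wellner, J. A. (2014). Information bounds for Gaussian copulas, *Bernoulli*, **20**, 604-622.

[11] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*, Springer–Verlag, New York.

[12] Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm, *Pacific Journal of Mathematics*, **11**, 649-660.

[13] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics, **82**, Springer–Verlag, New York.

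[14] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*, Cambridge University Press, Cambridge.

[15] Moran, S., Snir, M., and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity, *Journal of the ACM*, **32**, 938-949.

[16] Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models, *Bernoulli*, **23**, 1022-1055.

[17] Sklar, A. (1959). Fonctions de répartition à n dimensions et leurs marges, *Publications de l'Institut de Statistique de l'Université de Paris*, **8**, 229-231.

[18] Tsukahara, H. (2005). Semiparametric estimation in copula models, *The Canadian Journal of Statistics*, **33**, 357-375.
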